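# Intervention Games with No-Regret Users: An Exact Performance Guarantee for Symmetric Resource Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what an intervention device can guarantee when users learn from experience and are known only to have no regret. We consider identical users who share a service quality that is a convex, log-concave function of the total load. We exclude plays in which the users saturate the resource a positive fraction of the time. Under perfect monitoring, we find the best guarantee exactly, as a function of the number of users and the intervention capability. It is approached by fixed rules that run a token bucket through the users in random order, and no history-dependent policy does better. The formula can fail when the quality is not convex. For linear payoffs with $N$ users, we obtain in closed form the capability threshold for guaranteeing the best feasible performance. We also show that, in this case, a fixed rule that observes only the total usage guarantees at most a fraction $48/N$ of that performance, however strong the device is.

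## I. Introduction

Users of a common channel tend to overload it, because each bears only part of the congestion it causes. Park and van der Schaar [1] proposed to correct this with an intervention device, which observes the users and can lower their service quality by adding traffic of its own. Their solution concept, intervention equilibrium, supposes that the users know the rule of the device and coordinate on the equilibrium that the manager recommends.

Wireless terminals may instead adapt to the payoffs they experience. A standard model of such behavior requires only that, in the long run, each user do as well as it would have done with its best fixed action. The resulting play need not approach any Nash equilibrium, and many users may be off target at once, some above it and some below. This is difficult for an intervention device, whose single action affects all users alike. We study two questions.

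1. What performance can a device of a given capability guarantee against no-regret users?
2. Is it enough for the device to observe the total usage?

Our setting has identical users and a convex, log-concave quality function, and it contains the type-1 example of [1]. The guarantees cover plays that do not persistently saturate the resource, since no device has any effect on a saturated resource.

- **Intervention capability.** Under perfect monitoring, we answer the first question exactly (Proposition 2). In the example of [1], where the quality at load $S$ is $[q-bS]^+$, the threshold for guaranteeing the best feasible performance is
$$\frac qb\left(1-\frac{N+1}{2}\,N^{-N/(N+1)}\right).$$
- **Monitoring technology.** In the same example, the total usage is enough to *sustain* the social optimum [1]. Against no-regret users, however, a fixed rule based on the total usage improves on no intervention by at most a constant factor. Observing individual usage improves on it by a factor of order $N$ (Proposition 4).

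The main step is the construction of the rule. The device lets the unused allowance of some users offset the excess of others, but only along a random order, and it reacts to the excess that remains.

Section II defines the guarantee and bounds it from above. Sections III and IV treat perfect and aggregate monitoring. Section V discusses related work, and Section VI concludes.

## II. Intervention Games and Guaranteed Performance

There are $N\ge2$ users. User $i$ chooses a usage level $a_i\in A_i=[0,\overline a_i]$, and the device chooses $a_0\in[0,\overline a_0]$, where $\overline a_0>0$ is its *intervention capability*. Let $A=\prod_{i=1}^NA_i$ and $S(a)=\sum_{i=1}^Na_i$. User $i$ receives
$$u_i(a_0,a)=g(a_i)\,Q(a_0+S(a)),$$
and the manager receives the average of these payoffs.

**Assumption 1.** The function $g:\mathbb R_+\to\mathbb R_+$ is continuous, concave, strictly increasing, and differentiable on $(0,\infty)$, with $g(0)=0$. The function $Q:\mathbb R_+\to\mathbb R_+$ is continuous and nonincreasing, with $Q(\overline a_0)>0$. Where $Q$ is positive, it is differentiable, and $\lambda=-Q'/Q$ is positive and nondecreasing. In particular, $Q$ is log-concave.

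The *linear example* of [1, Sec. IV-B] has $g(a_i)=a_i$, $Q(S)=[q-bS]^+$, and $\overline a_i\ge q/2b$.

An *intervention rule* $f$ assigns a distribution of $a_0$ to each profile $a$. Let $Q_f(a)$ be the resulting expected quality. The ex ante payoffs are $v_i(f,a)=g(a_i)Q_f(a)$ and $v_0=\frac1N\sum_{i=1}^Nv_i$. By the intermediate value theorem, a function arises as $Q_f$ if and only if
$$Q(\overline a_0+S(a))\le Q_f(a)\le Q(S(a))\quad\text{for all }a.\tag{1}$$
A rule based on a noisy signal is a special case.

A *policy* selects the rule $f^t$ for period $t$ as a function of the earlier profiles. Along a play $(a^t)_{t\ge1}$, the regret of user $i$ is
$$R_i(T)=\sup_{a_i\in A_i}\sum_{t=1}^T\big[v_i(f^t,a_i,a^t_{-i})-v_i(f^t,a^t)\big].$$

**Definition 1.** A play is *no-regret* if $\limsup_T R_i(T)/T\le0$ for all $i$. It is *non-saturating* if the upper density of $\{t:Q(S(a^t))\le\epsilon\}$ tends to zero as $\epsilon\to0$. A policy *guarantees* $v$ if
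$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tv_0(f^t,a^t)\ge v$$
along every non-saturating no-regret play. The *guaranteed performance* $v_0^g$ is the supremum of the values that policies guarantee.

Some condition on saturation is unavoidable. In the linear example with $N\ge3$, the profile $(q/2b,\dots,q/2b)$ is a Nash equilibrium with zero payoffs under every rule. If $Q(\sum_{i=1}^N\overline a_i)>0$, every play is non-saturating.

For $x,k\ge0$, define
$$W(x)=g(x)Q(Nx),\qquad \Phi_k(x)=g(x)^NQ(k+Nx),\qquad m(k)=\max_{x\ge0}\Phi_k(x).$$
The maximum exists because $g$ grows at most linearly and $Q$ decays at least exponentially. The function $\kappa=g'/g$ is strictly decreasing. Hence $W$, and $\Phi_k$ when $Q(k)>0$, increase strictly up to a unique maximizer and are nonincreasing afterwards. Denote the maximizers by $a_l$ and $y_k$, and let $a_h=y_0$. The first-order conditions
$$\kappa(a_l)=N\lambda(Na_l),\qquad \kappa(y_k)=\lambda(k+Ny_k)\tag{2}$$
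give $a_l<a_h$ and $y_k\le a_h$.

We assume that $\overline a_i\ge a_h$ for every user, and write $\mathbf 1=(1,\dots,1)$. Without intervention, $a_h\mathbf 1$ is a strict Nash equilibrium, with performance $\tilde v_0=W(a_h)$. By concavity of $g$, the best feasible performance is $\overline v_0=W(a_l)$.

The function $m$ is continuous, decreases strictly while positive, and tends to zero. Thus the equation
$$m(k(x))=\Phi_0(x)$$
defines a continuous, strictly decreasing function $k(x)$ on $(0,a_h]$, with $k(a_h)=0$. Let
$$x^*=\min\{x\in[a_l,a_h]:k(x)\le\overline a_0\}.$$

The following bound uses the ordinal potential of the Cournot game [2], which survives any intervention rule.

**Proposition 1.** *Under Assumption 1, $v_0^g\le W(x^*)$.*

*Proof.* Fix a policy, and let $\Psi^t(a)=Q_{f^t}(a)\prod_ig(a_i)$. By (1), $\Psi^t(y_{\overline a_0}\mathbf 1)\ge m(\overline a_0)>0$. We can therefore choose profiles $a^t$ recursively so that
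$$\Psi^t(a^t)\ge m(\overline a_0)\quad\text{and}\quad(1+1/t)\Psi^t(a^t)\ge\sup_A\Psi^t.$$
A unilateral deviation from $a^t$ multiplies $\Psi^t$ and the deviator's payoff by the same factor. Hence $R_i(T)\le O(\log T)$. The play is non-saturating, because $Q(S(a^t))\ge m(\overline a_0)/\prod_ig(\overline a_i)$.

Let $x=S(a^t)/N$. Concavity of $g$ gives $v_0(f^t,a^t)\le W(x)$ and $\Phi_0(x)\ge\Psi^t(a^t)\ge m(\overline a_0)$. If $x^*=a_l$, then $W(x)\le W(x^*)$. Otherwise $\Phi_0(x^*)=m(\overline a_0)$, so $x\ge x^*>a_l$, and again $W(x)\le W(x^*)$. ∎

## III. Guaranteed Performance under Perfect Monitoring

### A. Analytical Results

Proposition 1 takes into account only approximate pure equilibria. We now show that, for convex quality functions, all other non-saturating no-regret plays can be controlled at no further cost.

**Assumption 2.** $Q$ is convex.

This covers $Q(S)=([q-bS]^+)^n$ for $n\ge1$ and $Q(S)=e^{-bS}$. With linear $Q$ and $g(a_i)=a_i^\beta$, $0<\beta\le1$, it covers the usual throughput-to-delay payoff of an M/M/1 queue.

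**Proposition 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) Let $x\in(0,a_h)$ satisfy $k(x)<\overline a_0$. There exist $\theta>0$ and a rule $f$, with $Q_f$ continuous and no intervention at $x\mathbf 1$, such that*
$$\sum_{i=1}^N\big[v_i(f,x,a_{-i})-v_i(f,a)\big]\ge\theta\,Q(S(a))\,\|a-x\mathbf 1\|_1\quad\text{for all }a\in A.\tag{3}$$
*Used in every period, this rule guarantees $W(x)$.*

*(ii) $v_0^g=W(x^*)$. In particular, $v_0^g=\overline v_0$ if and only if $\overline a_0\ge k(a_l)$. If this inequality is strict, a fixed rule guarantees $\overline v_0$.*

Applied to unilateral deviations, (3) shows that $x\mathbf 1$ is a Nash equilibrium. Taking expectations in (3) shows that every coarse correlated equilibrium is concentrated on $x\mathbf 1$ and the profiles with $Q(S(a))=0$. When there are no such profiles, $x\mathbf 1$ is the unique Nash, correlated, and coarse correlated equilibrium.

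We first construct the rule and then establish two lemmas. Fix $x\in(0,a_h)$, and write $k_0=k(x)$, $\kappa_0=\kappa(x)$, and $\lambda_0=\lambda(Nx)$. We measure usage from the target by setting
$$\xi_i=a_i-x,\qquad s=\sum_i\xi_i,\qquad P(t)=Q(Nx+t),\qquad\gamma(t)=\frac{g(x+t)}{g(x)}.$$
For $z\in\mathbb R_+^N$, let $|z|=\sum_iz_i$ and $G(z)=\prod_i\gamma(z_i)\ge1$. For any vector $z$, let $z^{[i]}$ be $z$ with its $i$th coordinate replaced by zero. Inequalities between vectors are coordinatewise.

For $z\in\mathbb R^N_+$, let $c(z)$ be the unique real number with
$$G(z)\,P(|z|+c(z))=P(0).$$
This is the additional load that brings the potential at $x\mathbf 1+z$ to its value at the target. For $h\in\mathbb R_+^N$, define
$$r(h)=\max_{0\le z\le h}c(z),\qquad\hat P(h)=P(|h|+r(h)).$$
The function $r$ is continuous, symmetric, and nondecreasing, with $r(0)=0$.

**Definition 2.** The *token bucket rule with target $x$* draws a uniformly random order $\pi$ of the users. Starting from $B_0=0$, it computes
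$$B_j=[B_{j-1}-\xi_{\pi(j)}]^+,\qquad H_{\pi(j)}=[\xi_{\pi(j)}-B_{j-1}]^+,\qquad j=1,\dots,N,\tag{4}$$
and chooses $a_0=r(H)$.

A user below the target deposits its unused allowance in the bucket. A user above the target draws on the bucket, and the part of its excess that is not covered is its *overflow* $H_i$. For instance, $\xi=(3,-1)$ gives $H=(3,0)$ or $H=(2,0)$ with equal probability.

The first lemma bounds the intervention level. It also shows that returning to the target is profitable when no user is below it.

**Lemma 1.**

*(i) $r(h)\le k_0$ for all $h\in\mathbb R^N_+$.*

*(ii) $\hat P(h^{[i]})\ge\gamma(h_i)\hat P(h)$ for all $h\in\mathbb R^N_+$ and all $i$.*

*(iii) $\lambda(Nx+t)<\kappa_0$ for $-Nx\le t\le k_0$.*

*Proof.* (i) By concavity of $g$, $G(z)P(|z|+k_0)\le m(k_0)/g(x)^N=P(0)$. Hence $c(z)\le k_0$.

(ii) Let $z\le h^{[i]}$ attain $r(h^{[i]})$, and let $z'\le h$ be $z$ with its $i$th coordinate raised to $h_i$. Put
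$$t=|z|+c(z),\qquad t'=|z'|+c(z'),\qquad e=|h^{[i]}|-|z|=|h|-|z'|\ge0.$$
Then $P(t)=\gamma(h_i)P(t')>0$, so $t\le t'$. Log-concavity gives $P(t+e)/P(t)\ge P(t'+e)/P(t')$. Since $c(z')\le r(h)$,
$$\hat P(h^{[i]})=P(t+e)\ge\gamma(h_i)P(t'+e)\ge\gamma(h_i)\hat P(h).$$

(iii) Since $k_0>0$, we have $\Phi_0(y_{k_0})>m(k_0)=\Phi_0(x)$, and so $y_{k_0}>x$. By (2),
$$\lambda(Nx+t)\le\lambda(k_0+Ny_{k_0})=\kappa(y_{k_0})<\kappa_0.\qquad∎$$

The second lemma extends part (ii), summed over the users, to every profile. Let $F(\xi)=\mathbb E\,P(s+r(H))$ be the expected quality under the token bucket rule.

**Lemma 2.** *For every profile, $\sum_iF(\xi^{[i]})\ge F(\xi)\sum_i\gamma(\xi_i)$.*

*Proof.* Let $D=\sum_i[F(\xi^{[i]})-F(\xi)]$ and $J(\xi)=\sum_i[\gamma(\xi_i)-1]$. We must show that $D\ge J(\xi)F(\xi)$.

A user on target has no overflow and leaves the bucket unchanged, so it can be moved to the end of the order. Writing $\ell=\pi(N)$ for the last user, we obtain
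$$D=N\,\mathbb E\big[P(s-\xi_\ell+r(H^{[\ell]}))-P(s+r(H))\big].$$

Let $\phi$ be minus the right derivative of $P$, and let $\psi(h)=\phi(s+r(h))$. By convexity, $\phi$ is nonincreasing, so $\psi$ is symmetric and nonincreasing. We have
$$P(s-\xi_\ell+r(H^{[\ell]}))\ge P(s-H_\ell+r(H^{[\ell]}))+(\xi_\ell-H_\ell)\psi(H).$$
If $H_\ell=0$, this is the tangent inequality for $P$. If $H_\ell>0$, it follows from the tangent inequality because $\xi_\ell\ge H_\ell$ and $\phi(s-H_\ell+r(H^{[\ell]}))\ge\psi(H)$. Thus $D\ge D_1+D_2$, where
$$D_1=N\,\mathbb E\big[P(s-H_\ell+r(H^{[\ell]}))-P(s+r(H))\big],\qquad D_2=N\,\mathbb E\big[(\xi_\ell-H_\ell)\psi(H)\big].$$

*Case 1: $s\le0$.* By (4), $|H|=s+B_N$. If $H_\ell>0$, then $B_N=0$ and $|H|=s\le0$, a contradiction. Hence $H_\ell=0$ for every order. It follows that $D_1=0$ and $D_2=\sum_i\xi_i\psi_i$, where $\psi_i=\mathbb E[\psi(H)\mid\ell=i]$.

Suppose that $\xi_i\ge\xi_j$. Exchanging $i$ and $j$ maps the orders ending in $j$ bijectively onto those ending in $i$, and weakly lowers one of the first $N-1$ inputs to (4). The levels $B_1,\dots,B_{N-1}$ weakly rise, so the overflow in each of the first $N-1$ positions weakly falls. The last overflow remains zero. Hence $\psi_i\ge\psi_j$.

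Chebyshev's sum inequality, Lemma 1(i) and (iii), and concavity of $\gamma$ now give, in turn,
$$D_2\ge s\,\mathbb E\psi(H)\ge\kappa_0sF(\xi)\ge J(\xi)F(\xi).$$

*Case 2: $s>0$.* Condition on the cyclic order induced by $\pi$, and number the users along it by the integers modulo $N$. The $N$ rotations are equally likely. Let $H^j$ be the overflow vector of the rotation $j+1,\dots,j+N$, whose last user is $j$.

Choose partial sums $(\sigma_n)_{n\in\mathbb Z}$ with $\sigma_n-\sigma_{n-1}=\xi_n$. Solving (4) gives
$$H^j_n=\Big[\sigma_n-\max_{j\le p<n}\sigma_p\Big]^+,\qquad j<n\le j+N.\tag{5}$$
Since $\sigma_{n+N}=\sigma_n+s$, the maximum $M_n=\max_{p\le n}\sigma_p$ is attained at some $p$ with $n-N<p\le n$. Define the periodic sequences
$$C_n=M_n-M_{n-1}=[\sigma_n-M_{n-1}]^+,\qquad V_n=M_n-\sigma_n\ge0.$$
Then $0\le C_n\le[\xi_n]^+$, $|C|=s$, and $\xi_n-C_n=V_{n-1}-V_n$. We need three facts.

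(a) *$C\le H^j$ and $H^j_j=C_j$.* Both follow from (5). For the equality, note that when $n=j+N$ the maximum in (5) runs over $N$ consecutive indices, and so equals $M_{n-1}$.

(b) *If $C_j>0$, then $H^j=C$.* In this case $\sigma_j=M_j$, so the maximum in (5) equals $M_{n-1}$ for every $n$.

(c) *If $j<j'<j+N$ and $V_p>V_{j'}$ for all $j\le p<j'$, then $H^{j'}\le H^j$.* For such $p$ we have $\sigma_p=M_p-V_p<\sigma_{j'}$. By (5), the two vectors therefore agree at the users $n$ with $j'<n\le j+N$. Now let $j+N<n\le j'+N$. The maximum $M_{n-1}$ is attained at some $p\ge n-N>j$, and $V_p=0$ there. Since $V$ is positive on $\{j,\dots,j'-1\}$, we have $p\ge j'$. Hence $H^{j'}_n=C_n\le H^j_n$.

By (a), (b), and Lemma 1(ii), the conditional value of $D_1$ is
$$\sum_{j=1}^N\big[\hat P(C^{[j]})-\hat P(C)\big]\ge J(C)\hat P(C).$$
The concave function $\gamma(t)-\kappa_0t$ is maximized at $0$, and $C_n$ lies between $0$ and $\xi_n$. Since $|C|=s$, it follows that $J(C)\ge J(\xi)$. Also $J(C)\ge0$, and (a) gives $\hat P(C)\ge\frac1N\sum_jP(s+r(H^j))$. Averaging over cyclic orders yields $D_1\ge J(\xi)F(\xi)$.

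By (a), the conditional value of $D_2$ is
$$\sum_{j=1}^N(V_{j-1}-V_j)\psi(H^j)=\int_0^\infty\sum_{j=1}^N\big(1_{\{V_{j-1}>w\}}-1_{\{V_j>w\}}\big)\psi(H^j)\,dw.$$
The sequence $V$ vanishes somewhere. For each $w>0$, the set $\{n:V_n>w\}$ therefore splits into maximal arcs $\{j,\dots,j'-1\}$, each shorter than the cycle. Such an arc contributes $\psi(H^{j'})-\psi(H^j)$ to the integrand, and this is nonnegative by (c). Hence $D_2\ge0$. ∎

*Proof of Proposition 2.* (i) For a function $F$ of $\xi$, write
$$\mathcal LF(\xi)=\sum_i\big[F(\xi^{[i]})-\gamma(\xi_i)F(\xi)\big].$$
The left side of (3) equals $g(x)\mathcal LQ_f$, and Lemma 2 says that $\mathcal LF\ge0$ for the token bucket rule. We perturb this rule to obtain the margin in (3).

Let $F_1(\xi)=P(s)/G(\xi^+)$, where $\xi^+$ and $\xi^-$ are the positive and negative parts of $\xi$. If $P(s)=0$, then $\mathcal LF_1(\xi)\ge0$. Otherwise, put $\lambda_s=\lambda(Nx+s)$. Convexity of $P$, concavity of $\gamma$, and $\lambda_ss\ge\lambda_0s$ give, in turn,
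$$\begin{aligned}G(\xi^+)\,\mathcal LF_1(\xi)&\ge P(s)\sum_i\big[\gamma(\xi_i^+)(1+\lambda_s\xi_i)-\gamma(\xi_i)\big]\\&\ge P(s)\big(\lambda_ss+\kappa_0|\xi^-|\big)\\&\ge P(s)\big(\lambda_0|\xi^+|+(\kappa_0-\lambda_0)|\xi^-|\big).\end{aligned}$$
Here $0<\lambda_0<\kappa_0$ by Lemma 1(iii).

Set $\eta=1-Q(\overline a_0)/Q(k_0)\in(0,1)$ and $Q_f=(1-\eta)F+\eta F_1$. Clearly $Q_f\le Q(S)$. Lemma 1(i) and log-concavity give
$$Q_f\ge(1-\eta)Q(k_0+S)\ge Q(\overline a_0+S),$$
so $Q_f$ satisfies (1). It is continuous and equals $Q(Nx)$ at the target. Inequality (3) holds with
$$\theta=\frac{\eta\,g(x)\min\{\lambda_0,\kappa_0-\lambda_0\}}{\max_AG(\xi^+)}.$$

Summing (3) along any play gives
$$\theta\sum_{t=1}^TQ(S(a^t))\,\|a^t-x\mathbf 1\|_1\le\sum_iR_i(T).$$
In a non-saturating no-regret play, the periods spent outside any neighborhood of $x\mathbf 1$ thus have density zero. By continuity, the average performance converges to $W(x)$.

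(ii) Since $\overline a_0>0$, we have $x^*<a_h$. Apply (i) with $x\downarrow x^*$ and use Proposition 1. If $\overline a_0>k(a_l)$, apply (i) with $x=a_l$. ∎

Convexity cannot be dropped from Proposition 2.

**Proposition 3.** *Suppose that Assumption 1 holds, $\overline a_i>a_h$ for every user, $g$ is affine near $a_h$, and $Q$ is strictly concave near $Na_h$. Then $v_0^g<\tilde v_0\le W(x^*)$ for all sufficiently small $\overline a_0$.*

*Proof.* See Appendix A. ∎

Suppose that $Q$ satisfies Assumption 1, is twice continuously differentiable where positive, and is not convex. Then $Q''(S_0)<0$ at some $S_0>0$. Take $N\ge2$ with $N>S_0\lambda(S_0)$, and take $g$ affine near $S_0/N$ with $\kappa(S_0/N)=\lambda(S_0)$. The bound on $N$ allows such a $g$ to satisfy Assumption 1, and (2) gives $Na_h=S_0$. Among these smooth quality functions, therefore, the formula $v_0^g=W(x^*)$ holds for all admissible $N$, $g$, and action sets exactly when $Q$ is convex.

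### B. Illustrative Example (Type-1 Intervention)

In the linear example, $a_l=q/2Nb$ and $a_h=q/(N+1)b$. Direct maximization gives
$$m(k)=b\left(\frac{q/b-k}{N+1}\right)^{N+1},\qquad k(x)=\frac qb-(N+1)\Big[x^N\Big(\frac qb-Nx\Big)\Big]^{1/(N+1)}.$$

**Corollary 1.** *Consider the linear example with $0<\overline a_0<q/b$, and let*
$$\overline a_0^{\,g}=\frac qb\left(1-\frac{N+1}2N^{-N/(N+1)}\right).$$
*If $\overline a_0\ge\overline a_0^{\,g}$, then $v_0^g=\overline v_0=q^2/4Nb$. Otherwise $v_0^g=x(q-Nbx)<\overline v_0$, where $x\in(a_l,a_h)$ solves $k(x)=\overline a_0$.*

We compare this threshold with two others. Sustaining $a_l\mathbf 1$ as one equilibrium, possibly among many, requires $\overline a_0^{min}=(\sqrt N-1)^2q/2Nb$ [1, Prop. 8].

Making $a_l$ a dominant action requires much more. When the other users are idle, $a_l$ earns at most $a_l(q-ba_l)$, whereas the action $(q-b\overline a_0)/2b$ earns at least $(q-b\overline a_0)^2/4b$. Dominance therefore needs $\overline a_0\ge(q/b)(1-\sqrt{2N-1}/N)$. The table lists the three values for $q=12$ and $b=1$.

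| $N$ | Sustaining the optimum [1] | No-regret guarantee | Dominance (lower bound) |
|---|---|---|---|
| 2 | 0.51 | 0.66 | 1.61 |
| 10 | 2.81 | 3.86 | 6.77 |
| 100 | 4.86 | 5.66 | 10.31 |
| $\to\infty$ | 6 | 6 | 12 |

A device that can occupy half of the capacity $q/b$ guarantees the optimum for every $N$. For large $N$, a device that relies on dominance must be able to occupy almost all of it.

## IV. Guaranteed Performance under Aggregate Monitoring

A rule is *aggregate* if $Q_f(a)$ depends only on $S(a)$. This includes every rule based on an exact or noisy measurement of the total usage, such as the affine rule that sustains the optimum in [1, Sec. IV-B].

**Proposition 4.** *In the linear example, with any capability $\overline a_0$, a fixed aggregate rule guarantees at most*
$$\frac{12q^2}{N^2b}=\frac{48}N\,\overline v_0.$$

*Proof.* See Appendix B. ∎

The order of this bound is exact, because no intervention at all guarantees $\tilde v_0=q^2/(N+1)^2b$ (compare [3]). Indeed, without intervention and with $x=a_h$, the left side of (3) is nonnegative, and it is at least $b(S-Na_h)^2$ whenever $S<q/b$.

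The loss arises because an aggregate rule cannot tell steady usage from bursts with the same total. Occasional coordinated bursts can leave every user strictly better off than any fixed action would. The users can then spend most periods in heavy congestion without accumulating regret.

## V. Comparison with Existing Approaches

Multiplicity of equilibria under intervention was discussed in [4], which defines strongly optimal rules and formulates a worst-equilibrium objective. For power control, [5] gives conditions under which a rule makes the target the unique Nash equilibrium. These formulations concern Nash equilibria. Proposition 2 covers the larger class of non-saturating no-regret plays, and it determines the optimum over all policies.

In $k$-implementation [6], payments to individual players make a target dominant. Zhang et al. [7] build on this idea to steer no-regret learners to an equilibrium of the underlying game. Our device has one bounded instrument that affects everyone, and our target is not an equilibrium without intervention. Section III-B shows that dominance cannot reach the threshold in Corollary 1.

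Summing regrets against a fixed profile is a standard technique, used for socially concave games [8] and smooth games [9]. Nadav and Piliouras [3] showed that no-regret play recovers the equilibrium price and total quantity in the linear Cournot game. Sandomirskiy and Wincelberg [10] characterize the finite games with a unique, pure coarse correlated equilibrium through a weighted inequality of this kind. We claim no novelty for (3) as a certificate. Our contribution is a rule that satisfies it at every capability above the level forced by Proposition 1.

The recursion in (4) is Lindley's [11], and the overflows are the ladder heights of the partial sums. Averaging over rotations is a classical device of fluctuation theory [12], [13, Ch. XII]. We are not aware of an earlier use of ladder heights to construct an incentive scheme.

## VI. Conclusion and Future Research

For identical users and a convex, log-concave quality function, we have determined what a perfectly informed device can guarantee against non-saturating no-regret play. The worst such play costs the manager no more than the worst approximate pure equilibrium does. In the linear example, individual monitoring is essential to this result, since fixed aggregate rules lose a factor of order $N$.

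Several questions remain. Our construction uses the symmetry of the users and of the target, and the guarantee for heterogeneous users is open. So is its exact value when the quality is not convex. Finally, the constant $\theta$ given by our proof can be exponentially small in $N$, and it would be useful to know the best trade-off between performance and speed of convergence.

## Appendix A: Proof of Proposition 3

Consider first the game without intervention. Let $\nu$ be the distribution in which a uniformly random ordered pair of users plays $(a_h+d,a_h-d)$ and the others play $a_h$. For small $d>0$, each user receives $\tilde v_0$ under $\nu$. By strict concavity, the fixed action $a_h$ earns
$$g(a_h)\left[\frac{N-2}NQ(Na_h)+\frac{Q(Na_h-d)+Q(Na_h+d)}N\right]<\tilde v_0.$$
By continuity, all fixed actions in an open neighborhood of $a_h$ earn less than $\tilde v_0$ against $\nu$.

Against $a_h\mathbf 1$, no action earns more than $\tilde v_0$, and the actions outside that neighborhood earn uniformly less. Put a small weight on $\nu$ and the rest on $a_h\mathbf 1$. Each user then receives $\tilde v_0$, and by compactness every fixed action earns less by a uniform margin.

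Now move a sufficiently small weight to the zero profile. A margin $\delta>0$ remains, while the performance falls to some $v<\tilde v_0$. Take a play on the support of this distribution whose frequencies converge to it. This play is non-saturating.

If $\overline a_0$ is small enough, no rule changes any payoff by more than $\delta/2$. The play is then no-regret under every policy. Its performance is at most $v$, since intervention only lowers payoffs. ∎

## Appendix B: Proof of Proposition 4

By scaling, let $q=b=1$. Write $Q_f(a)=U(S(a))$, so that $0\le U(S)\le[1-S]^+$. We construct a non-saturating no-regret play whose long-run total payoff is at most $12/N$.

Let $\Psi=\sup_SS^NU(S)$. If $\Psi=0$, all payoffs vanish and the claim is immediate. Suppose that $\Psi>0$.

At the symmetric profile with total usage $L\in(0,1)$, a user who switches to $yL/N$ earns at most
$$\frac{\Psi}{NL^{N-1}}\,\alpha(y),\qquad\text{where }\alpha(y)=y\Big(1+\frac{y-1}N\Big)^{-N}\le1.\tag{6}$$
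Take $L_j\in(0,1)$ with $L_j^NU(L_j)\to\Psi$. Eventually $1-L_j\ge\Psi/2$. If $L_jU(L_j)\le12/N$ along a subsequence, then by (6) the corresponding symmetric profiles, played in turn, form the required play.

Otherwise, we can choose $L$ such that
$$w:=LU(L)>\frac{12}N,\qquad w\le\hat w:=\frac\Psi{L^{N-1}}\le w+\frac1{N^2}.$$
Since $w\le L(1-L)\le1/4$, we have $N>48$. Consequently $(1-1/N)^{N-1}\le3/8$, and $\alpha(y)\le1/2$ for $y\ge3$.

We combine three distributions, each symmetric in the users. The *deviation value* of a fixed action $z=yL/N$ is $N$ times its expected payoff, and we compare it with the total payoff.

*Steady usage.* The symmetric profile with total $L$ has total payoff $w$. By (6), its deviation value is at most $\hat w\alpha(y)$.

*Bursts.* Let $n=\lceil1/(1-L)\rceil$. Then $2\le n\le N$ and $1\le n(1-L)\le2-L$. Let $n$ randomly chosen users each play $L/n\le1/2$, while the others are idle. The total payoff is $w$, and the deviation value is
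$$(N-n)zU(L+z)+nzU(L-L/n+z).$$
The first term is at most
$$\hat w\,y(1+y/N)^{-N}\le\hat w(1-1/N)^{N-1}\le3\hat w/8.$$
The second is at most $z[2-nz]^+\le\min\{2z,1/n\}$.

Mix bursts and steady usage with weights $\epsilon=3wn/8$ and $1-\epsilon$, and call the result $\mu$. Since $wn\le L(2-L)\le1$, we have $9/N\le\epsilon\le3/8$.

- If $y\le3$, then $2z\le6/N\le w/2$, so the deviation value under $\mu$ is at most $\hat w(1-\epsilon/8)$.
- If $y\ge3$, it is at most $\hat w/2+\epsilon/n\le7\hat w/8\le\hat w(1-\epsilon/8)$.

The total payoff under $\mu$ thus exceeds every deviation value by at least
$$\hat w\epsilon/8-1/N^2\ge\hat w\epsilon/10,$$
where we used $\hat w\epsilon\ge108/N^2$.

*Congestion.* Choose $L'<1$ with $(L')^{N-1}=14/15$, and let $\omega=(L/L')^{N-1}$. By (6), the total payoff and all deviation values at the symmetric profile with total $L'$ lie in $[0,\hat w\omega]$.

Mix $\mu$ and this profile with weights proportional to $10\omega/\epsilon$ and $1$. No fixed action is then profitable. Using $1/n\le1-L$ and $\hat w\le\frac43(1-L)$, the total payoff is at most
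$$\frac{10\omega w}\epsilon+\hat w\omega=\omega\Big(\frac{80}{3n}+\hat w\Big)\le28(1-L)\omega=30(1-L)L^{N-1}\le\frac{30}N\cdot\frac38<\frac{12}N.$$
The mixture is supported on finitely many profiles, all with $S<1$. Any play on this support whose frequencies converge to the mixture has the required properties. ∎
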